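\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sech}{sech}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\CK}{\mathcal C_K}
\newcommand{\WK}{\mathcal W_K}
\newcommand{\kw}{\kappa^{\mathsf w}_K}

\title{A Sharp Threshold for L1-Minus-Convex Penalties\\ in Gaussian Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many variables a non-separable penalty must couple to improve on the L1 norm in one-dimensional Gaussian deconvolution. We consider the L1 norm minus a sum of differentiable convex terms, each minimized at zero and involving at most $K$ samples. The least-squares objective must be convex for every signal length. For a sampled Gaussian of standard deviation $\sigma\to\infty$, there is a sharp threshold at $K=(4\ln2)\sigma^2$. At any fixed fraction of the threshold, whichever samples are coupled, the bias of the L1 norm persists up to exponentially large amplitudes. We find the exact exponent. At any fixed multiple above the threshold, sums over sliding windows approximate the generalized minimax-concave (GMC) penalty, which couples all samples. For windows and a class of totally positive smoothing filters, we locate the transition near twice the group delay of the minimum-phase filter. Finally, if the terms need not be convex, then windows can approximate the GMC penalty of the Gaussian if and only if $K/\sigma\to\infty$.
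\end{abstract}

\section{Introduction}

Regularization by the $\ell_1$ norm leads to a convex problem, but it shrinks the amplitudes it recovers. A non-convex penalty can reduce this bias. The objective function remains convex if the negative curvature of the penalty is covered by the data fidelity term.

For an ill-conditioned filter, a separable penalty can use almost none of the available curvature. Selesnick and Bayram \cite{SB} therefore introduced a penalty built from bivariate terms. In their Section~8 they name the Gaussian as a filter for which two variables do not help, and they call for an extension to $K$ variables. This raises the question of what such an extension can achieve for a given $K$.

In this paper, we answer that question. One might expect it to suffice for $K$ to cover the pulse. In fact, within the class defined below, $K$ must reach half the \emph{square} of the full width at half maximum, measured in samples. We prove this by matching upper and lower bounds. We also identify the assumption that causes the square, and give a construction that avoids it.

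\subsection{Basic problem statement}

Let $H$ be convolution with a real, absolutely summable $h$, where $\norm h_2=1$. We consider
\begin{equation}\label{eq:F}
F(x)=\half\norm{y-Hx}_2^2+\lam\norm x_1-\Phi(x),\qquad\lam>0 .
\end{equation}
We call $\Phi$ the \emph{correction}. It is a sum of convex terms of at most $K$ samples each, chosen so that $F$ is convex (Definition~\ref{def:class}). The penalty of \cite{SB} has $K=2$. The benchmark with no limit on $K$ is the GMC correction \cite{GMC},
\begin{equation}\label{eq:gmc}
\Phi_H(x)=\inf_v\bigl\{\lam\norm v_1+\half\norm{H(x-v)}_2^2\bigr\}.
\end{equation}
We measure the size of a correction, and the distance between corrections, by
\[
\norm\Phi_*=\sup_{x\ne0}\,2\abs{\Phi(x)}/\norm x_1^2 .
\]
This is $0$ for $\ell_1$ regularization and $1$ for GMC.

Our main case is the Gaussian filter $h_n\propto e^{-n^2/2\sigma^2}$, $n\in\mathbb Z$, always with $\sigma\ge2$. Define
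\begin{equation}\label{eq:I}
K^*=(4\ln2)\sigma^2,\qquad
I(k)=2\int_0^\infty\bigl[4\ln(1+\sech u)-k\bigr]_+du,\qquad
E_K=e^{-\sigma^2I(K/\sigma^2)} .
\end{equation}
The convex function $I$ decreases from $I(0)=\pi^2$ to $I(4\ln2)=0$. We prove the following.
\begin{enumerate}
\item For the Gaussian, the largest value of $\norm\Phi_*$ is $E_K$, up to a power of $\sigma$. It passes from nearly $0$ to nearly $1$ within $O((\sigma\ln\sigma)^{2/3})$ of $K^*$ (Theorem~\ref{thm:gauss}). The amplitude needed to halve the $\ell_1$ error on one noiseless spike is $\lam/E_K$, again up to a power of $\sigma$ (Theorem~\ref{thm:bias}).
\item For terms on consecutive samples, there are two-sided bounds for every filter without nulls (Theorem~\ref{thm:general}). For the smoothing filters of Definition~\ref{def:smooth}, they place the transition near twice a group delay. Sufficiently far above it, $\Phi_H$ itself can be approximated (Theorem~\ref{thm:smooth}).
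\item For the Gaussian, if the terms need not be convex, then windows of length $K\ge8\sigma$ approximate $\Phi_H$ within $O(\sqrt{\sigma/K})$ and keep $F$ convex (Theorem~\ref{thm:free}).
\end{enumerate}

\subsection{Related work}

Convexity-preserving penalties go back to Blake and Zisserman \cite{BZ} and Nikolova \cite{Nik}. After \cite{SB}, Selesnick and Farshchian \cite{SF} composed a separable correction with a linear operator. Our formula \eqref{eq:huber} is of their type. The GMC penalty \cite{GMC} and its extensions \cite{LMSS,AYY} apply to any operator, but in general they couple all variables. The GMC solution map is studied in \cite{ZY}. These works do not bound how many variables must be coupled, and we know of no earlier such bound for Gaussian blur. The lower bounds in \cite{CM,TYR} concern convex penalties and random matrices.

Atamt\"urk and G\'omez \cite{AG} derive non-separable regularizers by extracting positive semidefinite pieces of small support from $H\tr H$ plus a ridge term. Sums of such pieces have small factor width \cite{BCPT}. The proof of Theorem~\ref{thm:gauss} bounds how much can be extracted from a Gaussian without the ridge.

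Several of our tools are classical. Lemma~\ref{lem:poly} follows the potential-theoretic approach to fast decreasing polynomials \cite{Totik,ST}. The fixed point in Lemma~\ref{lem:fir} is in the tradition of Baxter \cite{Baxter}, and the role of the all-pass function is familiar from Helson and Sarason \cite{HS}. The test vectors in Lemma~\ref{lem:null} and Theorem~\ref{thm:general} come from linear interpolation and prediction theory. The sign-change argument in Lemma~\ref{lem:null} is of a standard kind in total positivity \cite{Karlin}.

\subsection{Notation}

Signals, including $v$ in \eqref{eq:gmc}, are finitely supported sequences on $\mathbb Z$, and $y\in\ell_2$. The $N$-point problem restricts $F$ to $\RR^N$, the signals supported on $\{1,\dots,N\}$. The unit impulse at $i$ is $e_i$. For a filter $g$, the letter $G$ denotes the convolution operator and its frequency response. We set $A=H\tr H$, so that $\abs{A_{ij}}\le A_{ii}=1$. The principal submatrix on a set $J$ is $A_J$. Frequencies lie in $[-\pi,\pi]$. The letter $C$ denotes absolute constants, which may differ between occurrences.

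\section{$K$-Variate Penalties}

\begin{defn}\label{def:class}
The class $\CK$ consists of the functions $\Phi(x)=\sum_jS_j(x_{T_j})$ such that:
\begin{enumerate}
\item each $T_j\subset\mathbb Z$ has at most $K$ elements, and each integer lies in finitely many $T_j$;
\item each $S_j$ is convex and differentiable, with $S_j\ge0=S_j(0)$;
\item $F$ in \eqref{eq:F} is convex on the space of all signals.
\end{enumerate}
The subclass in which every $T_j$ is an interval (a window) is $\WK$. We set
\[
\kappa_K=\sup_{\Phi\in\CK}\norm\Phi_*,\qquad\kw=\sup_{\Phi\in\WK}\norm\Phi_* .
\]
\end{defn}

Convexity for every signal length is what the design rule of \cite[Theorem~6]{SB} provides. We do not assume shift invariance. The first lemma reduces upper bounds to a question about matrices. All lemmas are proven in the Appendix.

\begin{lemma}\label{lem:hess}
Let $J=\{-L,\dots,L\}$. Suppose $P_{00}\le\kappa$ whenever $P\preccurlyeq A_J$ is a finite sum of matrices $gg\tr$ in which each $g$ has at most $K$ non-zero entries. Then every $\Phi\in\CK$ satisfies
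\begin{equation}\label{eq:grad}
\norm{\nabla\Phi(x)}_\infty\le\kappa\norm x_1,\qquad0\le\Phi(x)\le\half\kappa\norm x_1^2 .
\end{equation}
For $\Phi\in\WK$, only vectors $g$ supported on $K$ consecutive indices need be considered.
\end{lemma}

Taking $L=0$ gives $\kappa_K\le1$. The next lemma describes the estimate of a single spike.

\begin{lemma}\label{lem:spike}
Let $\Phi\in\CK$ be even and shift invariant, with $\Phi(x)\le\lam\norm x_1$. Put $\varphi(s)=\Phi(se_0)$, and let $y=tHe_i$ with $t>\lam$. Then
\begin{equation}\label{eq:spike}
t-s=\lam-\varphi'(s)
\end{equation}
has a solution $s\in[t-\lam,t]$, and $se_i$ minimizes $F$ for each such solution. If $\norm{\Phi-\Phi_H}_*\le\eps^2$ with $0<\eps\le1$, and $t\ge(1+3\eps)\lam$, then some solution has $t-s\le2\eps\lam$.
\end{lemma}

For $\Phi=0$ the bias $t-s$ equals $\lam$. A correction close to $\Phi_H$ removes almost all of it.

\subsection{Penalties from a short filter}

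Let $g\ne0$ have $K$ consecutive taps, with $\abs{G(\om)}\le\abs{H(\om)}$. A simple correction is the sum of Huber functions
\begin{equation}\label{eq:huber}
\Phi^g(x)=\sum_n\min_{v\in\RR}\bigl\{\vartheta\abs v+\half([Gx]_n-v)^2\bigr\},\qquad\vartheta=\lam/\norm g_1 .
\end{equation}
The function $\half\norm{Gx}_2^2-\Phi^g(x)$ is convex, so $\Phi^g\in\WK$. We have $\Phi^g(x)\le\lam\norm x_1$, and small impulses show that $\norm{\Phi^g}_*\ge\norm g_2^2$.

With a longer window we can approximate the GMC correction $\Phi_G$ of the filter $g$.

\begin{lemma}\label{lem:local}
Let $g$ be supported on $\{0,\dots,n\}$, with $\norm g_2\le1$. Suppose $\sum_k(k-D)^2g_k^2\le\Delta^2$, where $D\in\{0,\dots,n\}$ and $\Delta>0$. Let $K=n+2L-1$ for an integer $L\ge1$. Then there is an even, convex, differentiable $S\ge0=S(0)$ such that $\Phi(x)=\sum_jS(x_{j+1},\dots,x_{j+K})$ satisfies
\[
\half\norm{Gx}_2^2-\Phi(x)\ \text{is convex},\qquad\Phi(x)\le\lam\norm x_1,\qquad\norm{\Phi-\Phi_G}_*\le2\sqrt{\Delta K}/L .
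\]
Moreover, any two filters of norm at most one satisfy $\norm{\Phi_G-\Phi_{G'}}_*\le8\norm{g-g'}_2$.
\end{lemma}

\section{Short Filters Below a Given Response}

Both constructions need a short filter whose response lies below $\abs H$. Suppose $H$ has no nulls. By the Wiener--L\'evy theorem, $\abs{H(\om)}=\abs{M(e^{\mathrm j\om})}$ for a \emph{minimum-phase} filter $M(z)=\sum_{n\ge0}m_nz^n$. Here both $M$ and $1/M$ are power series with real, absolutely summable coefficients. Define an all-pass function and its tail by
\[
B(z)=\frac{M(z)}{M(1/z)}=\sum_{n\in\mathbb Z}b_nz^n,\qquad\eta_K=\sum_{n\ge K}\abs{b_n}.
\]

\begin{lemma}\label{lem:fir}
If $\eta_K<1$, then there is a filter $g$ supported on $\{0,\dots,K-1\}$ with $\abs G\le\abs H$ and $\norm{g-m}_2\le2\eta_K$.
\end{lemma}

\subsection{Smoothing filters}

\begin{defn}\label{def:smooth}
We call $H$ a smoothing filter if
\[
M(z)=c\,e^{\gamma z}\prod_j\frac{1+\alpha_jz}{1-\beta_jz},
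\]
where $c>0$, $\gamma\ge0$, $0\le\alpha_j,\beta_j<1$, and $\sum_j(\alpha_j+\beta_j)<\infty$. Its delay $\tau$ and width $w$ are the mean and standard deviation of the probability distribution $m_n/M(1)$.
\end{defn}

Such $M$ are totally positive, and they arise as the kernels of discrete scale-space theory \cite{Karlin,Lin}. The number $\tau$ is the group delay of $M$ at zero frequency.

\begin{lemma}\label{lem:smooth}
A smoothing filter with $w\ge1$ satisfies
\[
\sum_{n<K/2}m_n^2\le\tfrac72e^{-(2\tau-K)/8w},\qquad
\eta_K\le6w\,e^{-(K-2\tau)/4w},\qquad
\sum_n(n-\lfloor\tau\rfloor)^2m_n^2\le6w^2 .
\]
Also, $\abs{b_n}\le e^{-ns}B(e^s)$ whenever $s>0$ and $e^s\max_j\beta_j<1$.
\end{lemma}

\subsection{The Gaussian filter}

By the Jacobi triple product, the Gaussian is a smoothing filter with
\begin{equation}\label{eq:jacobi}
M(z)=c\prod_{j\ge1}\bigl(1+e^{-(j-1/2)/\sigma^2}z\bigr)^2 .
\end{equation}
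Comparing sums with integrals gives $\abs{2\tau-K^*}\le4$ and $\abs{w^2-\sigma^2}\le\half$.

By Poisson summation, $H(\om)e^{\sigma^2\om^2/2}$ is proportional to $\sum_je^{-2\pi\sigma^2j(\om+\pi j)}$. This sum is even and convex in $\om$. Its value at $\pi$ is $2\sum_{j\ge0}e^{-2\pi^2\sigma^2j(j+1)}$, at most twice its value at $0$. Hence
\begin{equation}\label{eq:spec}
H(0)\,e^{-\sigma^2\om^2/2}\le H(\om)\le2H(0)\,e^{-\sigma^2\om^2/2},\qquad1\le H(0)^2\le C\sigma .
\end{equation}
Let $R$ be the Toeplitz matrix with entries $e^{-(i-j)^2/4\sigma^2}$. By the same calculation, its symbol is within constant factors of $\sigma e^{-\sigma^2\om^2}$. In particular, $A\preccurlyeq CR$.

\begin{lemma}\label{lem:poly}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] If a cosine polynomial of degree at most $K$ satisfies $0\le P(\om)\le e^{-\sigma^2\om^2}$ for all $\om$, then $P(\om)\le E_K$ for all $\om$.
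\item[(b)] There is a filter with at most $\min\{K,K^*\}$ consecutive taps such that $\abs{G(\om)}\le\half e^{-\sigma^2\om^2/2}$ and $G(0)^2\ge\sigma^{-C}E_K$.
\end{enumerate}
\end{lemma}

The next lemma is the key to terms whose samples are not consecutive. It says that a blurred impulse can be almost cancelled without using any of $K$ prescribed positions.

\begin{lemma}\label{lem:null}
Let $1\le K\le K^*$. There is a set $J=\{-L,\dots,L\}$, $L\le C\sigma^4$, with the following property. For every $T\subset J$ with $0\in T$ and $\abs T\le K$, some $\xi\in\RR^J$ agrees with $e_0$ on $T$ and satisfies $\xi\tr R_J\,\xi\le\sigma^CE_K$.
\end{lemma}

\section{Sparse Deconvolution}

\subsection{Windows and the group delay}

\begin{theorem}\label{thm:general}
If $H$ has no nulls, then
\[
[1-2\eta_K]_+^2\le\kw\le2\sum_{n<K/2}m_n^2 .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:fir} and \eqref{eq:huber}, since $\norm m_2=1$.

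For the upper bound, let $P$ be as in the windowed case of Lemma~\ref{lem:hess}. It is the Gram matrix of vectors $p_i$ with $p_i\perp p_j$ for $\abs{i-j}\ge K$. Put $a=\lceil K/2\rceil$. The spans of $\{p_i:i\ge a\}$ and $\{p_i:i\le-a\}$ are orthogonal. Let $d_+$ and $d_-$ be the distances from $p_0$ to them. Bessel's inequality gives
\[
(P_{00}-d_+^2)+(P_{00}-d_-^2)\le P_{00},\qquad\text{so}\qquad P_{00}\le d_+^2+d_-^2 .
\]
Let $\xi\in\ell_1$ be the coefficient sequence of $M(z)^{-1}\sum_{n<a}m_nz^n=1+O(z^a)$, and let $\xi_J$ be its truncation to $J$. Then $d_+^2\le\xi_J\tr P\xi_J\le\norm{H\xi_J}_2^2$. Reversing $\xi$ gives the same bound for $d_-^2$. Thus $\kw\le2\norm{H\xi_J}_2^2$. As $L\to\infty$, this tends to $2\sum_{n<a}m_n^2$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $H$ be a smoothing filter with $w\ge1$, and put $d=K-2\tau$. Then
\[
1-24w\,e^{-d/4w}\le\kw\le7e^{d/8w}.
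\]
If $d\ge8w\ln(6wK)$, there is an even, shift-invariant $\Phi\in\WK$ with $\Phi(x)\le\lam\norm x_1$ and
\[
\norm{\Phi-\Phi_H}_*\le C\sqrt{wK}/d .
\]
\end{theorem}

\begin{proof}
The first statement combines Theorem~\ref{thm:general} and Lemma~\ref{lem:smooth}. For the second, let $L=\lfloor d/4\rfloor\ge d/8$ and $n=K-2L+1\ge2\tau+d/2$. Then $\eta_{n+1}\le6we^{-d/8w}\le1/K$. Lemma~\ref{lem:fir} gives $g$ on $\{0,\dots,n\}$ with $\abs G\le\abs H$ and $\norm{g-m}_2\le2/K$.

Since $\sqrt6\,w+n\norm{g-m}_2\le5w$, Lemma~\ref{lem:local} applies with $D=\lfloor\tau\rfloor$ and $\Delta=5w$. The resulting $\Phi$ is in $\WK$ because $\abs G\le\abs H$. As $\Phi_M=\Phi_H$, its distance from $\Phi_H$ is at most $16\sqrt{5wK}/d+16/K$. Finally, $d\le K$.
\end{proof}

For the Gaussian, fix $\delta>0$ and let $K\ge(1+\delta)K^*$. The distance to GMC is then $O(\sigma^{-1/2})$ as $\sigma\to\infty$. By Lemma~\ref{lem:spike}, a minimizer has bias $o(\lam)$ on each single noiseless spike of amplitude at least $(1+o(1))\lam$.

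\subsection{The threshold for the Gaussian}

For the Gaussian, the exponent can be found for every $K$. Coupling distant samples does not change it.

\begin{theorem}\label{thm:gauss}
For the Gaussian filter and every $K\ge1$,
\[
\sigma^{-C}E_K\le\kw\le\kappa_K\le\sigma^CE_K ,
\]
and every $\Phi\in\CK$ satisfies \eqref{eq:grad} with $\kappa=\sigma^CE_K$. Moreover,
\begin{align*}
\kappa_K&\le1/\sigma&&\text{if }K\le K^*-C(\sigma\ln\sigma)^{2/3},\\
\kw&\ge1-1/\sigma&&\text{if }K\ge K^*+C(\sigma\ln\sigma)^{2/3}.
\end{align*}
\end{theorem}

\begin{proof}
The filter of Lemma~\ref{lem:poly}(b) has $\abs G\le\abs H/2$ by \eqref{eq:spec}, and $\norm g_2^2\ge G(0)^2/K^*$. So \eqref{eq:huber} gives the lower bound.

The upper bound is trivial for $K>K^*$, where $E_K=1$. Otherwise take $J$ from Lemma~\ref{lem:null}, and let $P=\sum gg\tr\preccurlyeq A_J$ as in Lemma~\ref{lem:hess}. For each $g$ with $g_0\ne0$, apply Lemma~\ref{lem:null} to its support. By the Cauchy--Schwarz inequality,
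\[
g_0^2=(g\tr\xi)^2\le\sigma^CE_K\;g\tr R_J^{-1}g .
\]
Summing over $g$ and using $P\preccurlyeq CR_J$ gives
\[
P_{00}\le\sigma^CE_K\operatorname{trace}(R_J^{-1}P)\le C\abs J\,\sigma^CE_K .
\]
Since $\abs J\le C\sigma^4$, Lemma~\ref{lem:hess} gives the upper bound and \eqref{eq:grad}.

Next, $1+\sech u\ge2\sqrt{\sech u}\ge2e^{-u^2/4}$. Substitution in \eqref{eq:I} gives
\begin{equation}\label{eq:edge}
E_K\le\exp\bigl(-\tfrac43[K^*-K]_+^{3/2}/\sigma\bigr),
\end{equation}
which proves the statement below $K^*$.

Above $K^*$, we use \eqref{eq:jacobi} and $\ln(1+e^u)\le\ln2+u/2+u^2/8$. For $s>0$,
\[
\ln B(e^s)=2\int_{-s}^s\sum_{j\ge1}\frac{du}{1+e^{(j-1/2)/\sigma^2-u}}
\le2\int_{-s}^s\bigl(1+\sigma^2\ln(1+e^u)\bigr)du
\le(K^*+4)s+\frac{\sigma^2s^3}6 .
\]
Put $d=K-K^*-4>0$ and $s=\sqrt{2d}/\sigma$. Summing the last bound of Lemma~\ref{lem:smooth} over $n\ge K$ gives $\eta_K\le(1+1/s)e^{-2ds/3}$. This is at most $1/(4\sigma)$ when $d\ge C(\sigma\ln\sigma)^{2/3}$. Theorem~\ref{thm:general} completes the proof.
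\end{proof}

\subsection{Bias}

For $\ell_1$ regularization, the residual has correlation exactly $\pm\lam$ with every selected column of $H$. For a least-squares fit on the same support, these correlations vanish. We now determine the amplitude at which a $K$-variate penalty can begin to close this gap.

\begin{theorem}\label{thm:bias}
Let $H$ be the Gaussian filter, let $0<\eps<1$, and consider the $N$-point problem for any $N$.
\begin{enumerate}
\item[(a)] Let $\Phi\in\CK$ and $y=Hx^\circ+u$, where $x^\circ\in\RR^N$ and
\[
\norm{x^\circ}_1+\norm u_2^2/(2\lam)\le\eps\,\sigma^{-C}\lam/E_K .
\]
Then every minimizer $\hat x$ satisfies $\abs{[H\tr(y-H\hat x)]_i}\ge(1-\eps)\lam$ wherever $\hat x_i\ne0$. In particular, if $u=0$, then $\hat x=0$ or $\norm{H(\hat x-x^\circ)}_2\ge(1-\eps)\lam$.
\item[(b)] There is a $\Phi\in\WK$ with the following property. If $y=tHe_i$ with $1\le i\le N$ and $t\ge\eps^{-1}\sigma^C\lam/E_K$, then the unique minimizer is $se_i$ with $0\le t-s\le\eps\lam$.
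\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\kappa$ from Theorem~\ref{thm:gauss}, and put $\rho=\eps\lam/(2\kappa)$. For a suitable $C$, the hypothesis gives $\norm{x^\circ}_1\le\rho$ and $F(x^\circ)\le\lam\rho$. If $\norm x_1=2\rho$, then \eqref{eq:grad} gives $F(x)\ge(2-\eps)\lam\rho>F(x^\circ)$. By convexity, $\norm{\hat x}_1<2\rho$, and so $\norm{\nabla\Phi(\hat x)}_\infty\le\eps\lam$. On the support of $\hat x$, optimality requires
\[
[H\tr(y-H\hat x)]_i=\lam\operatorname{sign}(\hat x_i)-[\nabla\Phi(\hat x)]_i .
\]
This proves the first claim. The second follows because $\norm{He_i}_2=1$.

(b) Use $\Phi^g$ with $g$ from Lemma~\ref{lem:poly}(b). Since $\abs G\le\abs H/2$, the function $F$ is strictly convex. By Lemma~\ref{lem:spike}, its minimizer is $se_i$ with $s\ge t-\lam\ge t/2$, and
\[
t-s=\sum_k\abs{g_k}\bigl[\vartheta-s\abs{g_k}\bigr]_+\le\frac{K^*\vartheta^2}{4s}\le\frac{K^*\lam^2}{2t\,G(0)^2}\le\eps\lam .\qedhere
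\]
\end{proof}

\section{Examples}

\subsection{Example 1}
Let $\sigma=5$, so that $K^*\approx69$. A window of $31$ samples covers three standard deviations on each side of the pulse. The direct extension of the design rule of \cite{SB} seeks a cosine polynomial of degree $30$ with $0\le P\le\abs H^2$. By \eqref{eq:spec}, Lemma~\ref{lem:poly}(a), and \eqref{eq:edge}, every such polynomial satisfies $P\le4e^{-65}H(0)^2<10^{-27}H(0)^2$.

\subsection{Example 2}
The discrete heat kernel $H(\om)\propto e^{w^2\cos\om}$ has $M(z)\propto e^{w^2z}$. Its window threshold is therefore $2w^2$, compared with about $2.77w^2$ for the sampled Gaussian. A cascade of $p$ one-pole filters with pole $\beta$ has $2\tau=2w\sqrt{p\beta}$. Thus filters of the same width can need very different windows.

\section{Limitations of Convex Corrections}

The threshold is governed by the very small values of $H$ in its stopband. Our Gaussian bounds therefore do not apply to a truncated Gaussian, for which $g=h$ can be used in \eqref{eq:huber}. They also rely on the terms of $\Phi$ being convex, as they are in \cite{SB,SF,GMC}. The next theorem shows that this assumption is responsible for the square.

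\begin{theorem}\label{thm:free}
Let $H$ be the Gaussian filter. Consider the corrections $\Phi(x)=\sum_jS(x_{j+1},\dots,x_{j+K})$ for which $F$ is convex, where $S$ is any function with $S(0)=0$. All of them satisfy
\[
\norm{\Phi-\Phi_H}_*\ge\half e^{-K^2/4\sigma^2}.
\]
If $K\ge8\sigma$, then one of them satisfies $\norm{\Phi-\Phi_H}_*\le C\sqrt{\sigma/K}$.
\end{theorem}

\begin{proof}
Let $\eps=\norm{\Phi-\Phi_H}_*$ be finite, and take $y=0$. No window contains both $0$ and $K$, and $\Phi_H(\pm te_i)=t^2/2$ for $0\le t\le\lam$ by \eqref{eq:axis}. Hence $f(t)=F(te_0-te_K)$ satisfies
\[
\abs{f(t)-2\lam t+A_{0K}t^2}\le\eps t^2,\qquad0\le t\le\lam .
\]
So $f'(0^+)=2\lam$, and convexity gives $f(t)\ge2\lam t$. Therefore
\[
\eps\ge A_{0K}=e^{-K^2/4\sigma^2}\,\frac{\sum_ne^{-(n-K/2)^2/\sigma^2}}{\sum_ne^{-n^2/\sigma^2}}\ge\half e^{-K^2/4\sigma^2}.
\]
The last step holds because both sums are within $1$ of $\sigma\sqrt\pi$.

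For the construction, let $L=\lfloor K/4\rfloor$. Split $h=\sum_jh^{(j)}$ into consecutive blocks of length $2L+1$, with $h^{(0)}$ centered at zero. Block $j$ is at distance at least $\abs jK/4$ from zero, so $\norm{h^{(j)}}_2\le e^{-j^2K^2/32\sigma^2}$. Put
\[
\theta=\sum_{j\ne0}\norm{h^{(j)}}_2\le3e^{-K^2/32\sigma^2}<\half,\qquad
g=\sqrt{1-\theta}\,h^{(0)},\qquad
\Omega(x)=\sum_{j\ne0}\frac{\norm{h^{(j)}*x}_2^2}{2\norm{h^{(j)}}_2}.
\]
The quadratic form $\Omega$ is a sum over sliding windows of length $2L+1$, and $\norm\Omega_*\le\theta$. Apply the Cauchy--Schwarz inequality to $h^{(0)}=h-\sum_{j\ne0}h^{(j)}$, with weights $1-\theta$ and $\norm{h^{(j)}}_2$, which sum to one. This gives
\[
\half\norm{Gx}_2^2\le\half\norm{Hx}_2^2+\Omega(x).
\]
Apply Lemma~\ref{lem:local} to a shift of $g$, with $n=2L$, $D=L$, and $\Delta=C\sigma$. Call the result $\Phi_0$; its window has length $4L-1\le K$. Then $\Phi=\Phi_0-\Omega$ keeps $F$ convex. Since $\norm{g-h}_2\le2\theta$, we obtain $\norm{\Phi-\Phi_H}_*\le C\sqrt{\sigma/K}+17\theta\le C\sqrt{\sigma/K}$.
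\end{proof}

The price is the term $\Omega$. It makes the penalty grow quadratically, although with a coefficient of at most $3e^{-K^2/32\sigma^2}$.

\section{Conclusion}

For Gaussian blur, a $K$-variate extension of \cite{SB} that subtracts convex terms from the $\ell_1$ norm needs about $(4\ln2)\sigma^2$ samples per term. With any fixed fraction of that number, the $\ell_1$ bias remains up to exponentially large amplitudes. With any fixed larger multiple, windows approximate the GMC penalty. Adding a small convex quadratic term to the penalty reduces the window needed for a given accuracy to order $\sigma$. We have not optimized the powers of $\sigma$ in Theorems~\ref{thm:gauss} and~\ref{thm:bias}, and we have treated only one-dimensional signals.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:hess}}

Fix $x$ and an index $i$. Let $U$ consist of $i$ and the support of $x$, and restrict all functions to signals supported on $U+J$. Differentiable convex functions are $C^1$, so $f=\half\norm{H\cdot}_2^2-\Phi$ is $C^1$. On each closed orthant, $f$ differs from $F$ by an affine function. Along any line, its derivative is therefore continuous and piecewise non-decreasing. Hence $f$ is convex.

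Convolve $\Phi$ with a smooth, compactly supported probability density. Each term stays convex and depends on the same samples. At every point, the Hessian $P$ of the result is a sum of positive semidefinite matrices supported on the sets $T_j$. Also $P\preccurlyeq A_{U+J}$, because $f$ is convex.

For $u\in U$, apply the hypothesis to the principal submatrix of $P$ on $u+J$. Since $A$ is Toeplitz, this gives $P_{uu}\le\kappa$. Thus $\abs{P_{iu}}\le\kappa$ for $u\in U$. Integrate along the segment from $0$ to $x$, and let the density shrink to a point. Since $\nabla\Phi(0)=0$, we get $\abs{[\nabla\Phi(x)]_i}\le\kappa\norm x_1$. A second integration bounds $\Phi$. \qed

\subsection{Proof of Lemma \ref{lem:spike}}

We have $0\le\varphi'\le\lam$ on $[0,\infty)$, so \eqref{eq:spike} has a solution by the intermediate value theorem. Put $q=\nabla\Phi(se_i)$. By symmetry and convexity,
\[
\varphi(s)=\Phi(\pm se_j)\ge\varphi(s)+s(\pm q_j-q_i).
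\]
Hence $\abs{q_j}\le q_i=\varphi'(s)$. The vector $(t-s)Ae_i+q$ therefore has entry $\lam$ at $i$, and all its entries are at most $\lam$ in modulus. This is the optimality condition for $se_i$.

Next we note that
\begin{equation}\label{eq:axis}
\Phi_H(se_0)=cs-c^2/2,\qquad c=\min\{s,\lam\},\quad s\ge0 .
\end{equation}
The choice $v=(s-c)e_0$ gives one inequality. The other follows from $\half\norm z_2^2\ge c\,z\tr He_0-c^2/2$ with $z=H(se_0-v)$.

Let $s_0=(1+\eps)\lam$. By \eqref{eq:axis}, $\varphi(s_0)\ge(\half+\eps-2\eps^2)\lam^2$. Also $\varphi(\lam)\le\half\lam^2$, since $\kappa_K\le1$. By convexity, $\varphi'\ge(1-2\eps)\lam$ on $[s_0,\infty)$. Thus $s_0+\lam-\varphi'(s_0)\le t$. So \eqref{eq:spike} has a solution in $[s_0,t]$, and it satisfies $t-s\le2\eps\lam$. \qed

\subsection{Proof of Lemma \ref{lem:local}}

Put $\delta=\sqrt{\Delta K}/L$. Note that $\Phi_G(x)\le\min\{\lam\norm x_1,\half\norm x_1^2\}$. If $\delta\ge1$, take $S=0$. Otherwise let $W=\{1-L-n,\dots,L-1\}$, which has $K$ elements. Define
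\[
\chi_l=[L-\abs l]_+/L^2,\qquad\mu_k=(1-\delta)\chi_{k+D}+\delta/K\quad(k\in W).
\]
Each set of weights sums to one. Let
\[
S(x_W)=\min_{v\in\RR^W}\Bigl\{\lam\sum_{k\in W}\mu_k\abs{v_k}+\half\sum_l\chi_l\,[G(x-v)]_l^2\Bigr\}.
\]
This depends only on $x_W$. It is even, convex, non-negative, and zero at zero. The function $\half\sum_l\chi_l[Gx]_l^2-S$ is a supremum of affine functions, hence convex. Two convex functions with a differentiable sum are differentiable, so $S$ is differentiable. Summing over shifts shows that $\half\norm{Gx}_2^2-\Phi$ is convex. Using the same $v$ in every window shows that $\Phi\le\Phi_G$.

For the reverse bound, let $v^j$ attain the minimum in the window $j+W$. Only finitely many $v^j$ are non-zero. Define
\[
v_k=\sum_j\chi_{k+D-j}\,v^j_k,\qquad z_l=\sum_j\chi_{l-j}\,[G(x-v^j)]_l .
\]
The definition of $\mu$ and Jensen's inequality give
\[
(1-\delta)\lam\norm v_1+\half\norm z_2^2\le\Phi(x),\qquad
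\sum_j\norm{v^j}_1\le\frac{K\,\Phi(x)}{\delta\lam}\le\frac K\delta\norm x_1 .
\]
Moreover,
\[
[G(x-v)-z]_l=\sum_{j,k}g_{l-k}\,(\chi_{l-j}-\chi_{k+D-j})\,v_k^j .
\]
The factor in parentheses is at most $\abs{l-k-D}/L^2$ in modulus. Therefore
\[
\norm{G(x-v)-z}_2\le\frac\Delta{L^2}\sum_j\norm{v^j}_1\le\delta\norm x_1 .
\]
Using $v$ in the definition of $\Phi_G$, and $(a+b)^2\le a^2/(1-\delta)+b^2/\delta$, we obtain
\[
\Phi_G(x)\le\frac{\Phi(x)}{1-\delta}+\frac\delta2\norm x_1^2 .
\]
Hence $\Phi_G(x)-\Phi(x)\le\delta\Phi_G(x)+\half\delta\norm x_1^2\le\delta\norm x_1^2$.

For the last statement, the infimum in \eqref{eq:gmc} may be restricted to $\norm v_1\le\norm x_1$. For such $v$, the two quadratic terms differ by at most $\norm{g-g'}_2\norm{x-v}_1^2\le4\norm{g-g'}_2\norm x_1^2$. \qed

\subsection{Proof of Lemma \ref{lem:fir}}

We work with real Laurent series, normed by the sum of the moduli of their coefficients. Write $\eta=\eta_K$ and $\tilde B(z)=B(1/z)=1/B(z)$. Let $\Pi_K$ keep the powers $\ge K$, and let $\Pi_-$ keep the negative powers.

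If $f=\Pi_Kf$, then $\Pi_-(\tilde Bf)$ involves only the $b_n$ with $n\ge K$, so its norm is at most $\eta\norm f$. Likewise, $\norm{\Pi_K(Bf)}\le\eta\norm f$ if $f=\Pi_-f$. By the contraction principle,
\[
f=\Pi_KB+\Pi_K\bigl(B\,\Pi_-(\tilde Bf)\bigr)
\]
has a solution with $\norm f\le\eta/(1-\eta^2)$. Put $u=1-\tilde Bf+\Pi_-(\tilde Bf)$. Then $u$ has no negative powers, and $Bu$ has no powers $\ge K$. Hence $M(z)u=M(1/z)Bu$ is a polynomial of degree less than $K$.

On the unit circle $\abs{\tilde B}=1$, so $\abs{u-1}\le(1+\eta)\norm f\le\eta/(1-\eta)$. Thus $G=(1-\eta)Mu$ satisfies $\abs G\le\abs M$ and $\abs{G-M}\le2\eta\abs M$. Parseval's identity completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

The distribution $p_n=m_n/M(1)$ is a convolution of Poisson, Bernoulli, and geometric distributions, so it is log-concave. Let $o$ be a mode. Then $p_{o+j}^2\ge p_op_{o+2j}$ for every integer $j$. Each term at an odd distance from $o$ is at most its neighbor toward $o$, so $\sum_jp_{o+2j}\ge1/3$. Hence $\sum_jp_j^2\ge p_o/3$, and
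\begin{equation}\label{eq:mp}
m_n^2=p_n^2\Big/\sum_jp_j^2\le3p_n .
\end{equation}
This gives the third bound, since $3(w^2+1)\le6w^2$.

Let $\Lambda(s)=\ln(M(e^s)/M(1))$. Then $\Lambda'(0)=\tau$, $\Lambda''(0)=w^2$, and
\[
\Lambda''(s)=\gamma e^s+\sum_j\frac{\alpha_je^s}{(1+\alpha_je^s)^2}+\sum_j\frac{\beta_je^s}{(1-\beta_je^s)^2}.
\]
In particular, $\beta_j/(1-\beta_j)\le w$. For $\abs s\le s_0=1/(4w)$, it follows that $1-\beta_je^s\ge\frac23(1-\beta_j)$. Each term of $\Lambda''(s)$ is then at most $\frac94e^{1/4}<3$ times its value at zero. Therefore
\begin{equation}\label{eq:mgf}
0\le\Lambda(\pm s_0)\mp\tau s_0\le3/32 .
\end{equation}
Chernoff's inequality gives $\sum_{n<K/2}p_n\le e^{3/32}e^{-s_0(\tau-K/2)}$. With \eqref{eq:mp}, this is the first bound.

Now let $z=\rho e^{\mathrm j\om}$ with $\rho>1$, and let $\abs\alpha<1$. The ratio $\abs{1+\alpha z}^2/\abs{1+\alpha/z}^2$ is a linear fractional function of $\cos\om$. Its derivative has the sign of $\alpha(1-\alpha^2)(\rho-1/\rho)$. Apply this with $\alpha=\alpha_j$ and $\alpha=-\beta_j$. If $\rho\max_j\beta_j<1$, then every factor of $B$, including $e^{\gamma(z-1/z)}$, has its largest modulus at $z=\rho$. Cauchy's estimate gives $\abs{b_n}\le\rho^{-n}B(\rho)$.

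Taking $\rho=e^{s_0}$ and using \eqref{eq:mgf}, we find $\abs{b_n}\le e^{3/32}e^{-s_0(n-2\tau)}$. Since $1/(1-e^{-s_0})\le5w$, summation gives the second bound. \qed

\subsection{Proof of Lemma \ref{lem:poly}}

We may assume $K\le K^*$. For larger $K$, part (a) is trivial. Part (b) then follows from the case $\lfloor K^*\rfloor$, because convexity of $I$ gives $\sigma^2I(\lfloor K^*\rfloor/\sigma^2)\le I(0)/(4\ln2)$.

\emph{A potential.} Let $\Gamma(z)=\ln\abs{z+\sqrt{z^2-1}}\ge0$ be the Green function of the complement of $[-1,1]$. It vanishes on $[-1,1]$, and $\Gamma(\pm\cosh u)=u$ for $u\ge0$. For $0<a\le1$, define
\[
V_a(z)=4\sigma^2\int_0^a\Gamma(z/v)\,\frac{dv}{1+v}.
\]
This function is even, continuous, harmonic off $[-a,a]$, and non-decreasing on $[0,1]$. We have $V_a\le V_1$, with equality on $[-a,a]$. For $0\le c\le1$, Fubini's theorem gives
\[
V_1(c)=4\sigma^2\int_0^\infty\ln(1+c\sech u)\,du .
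\]
The derivative in $c$ is $4\sigma^2\int_0^\infty du/(\cosh u+c)=4\sigma^2\arccos(c)/\sqrt{1-c^2}$. Since $V_1(0)=0$,
\begin{equation}\label{eq:V1}
2V_1(\cos(\om/2))=\sigma^2(\pi^2-\om^2).
\end{equation}
In particular, $I(0)=\pi^2$. Choose $a\le1$ with $4\sigma^2\ln(1+a)=K$. Then $V_a(z)=K\ln\abs z+O(1)$ at infinity. Fubini's theorem also gives $2V_1(1)-2V_a(1)=\sigma^2I(K/\sigma^2)$, that is,
\begin{equation}\label{eq:Va}
2V_a(1)-\pi^2\sigma^2=\ln E_K .
\end{equation}

\emph{Part (a).} Write $P(\om)=p(\cos(\om/2))$, where $p$ is an even polynomial of degree at most $2K$. The function $\ln\abs p-2V_a$ is subharmonic off $[-a,a]$ and bounded above at infinity. By \eqref{eq:V1}, it is at most $-\pi^2\sigma^2$ on $[-a,a]$. By the maximum principle, this bound holds everywhere. Now use $V_a(c)\le V_a(1)$ and \eqref{eq:Va}.

\emph{Part (b).} Let $\nu_v$ be the arcsine distribution on $[-v,v]$, and let $\nu=4\sigma^2\int_0^a\nu_v\,dv/(1+v)$. This measure is symmetric, has no atoms, and has mass $K$. We use the classical identity $\int\ln\abs{z-t}\,d\nu_v(t)=\Gamma(z/v)+\ln(v/2)$. It shows that $U(z)=\int\ln\abs{z-t}\,d\nu(t)$ differs from $V_a$ by a constant.

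Divide $[-a,a]$ into cells of unit mass, with end-points $t_0<\dots<t_K$. Let $p(c)=\prod_{j=1}^{K-1}(c-t_j)$. Given $c\in[0,1]$, choose a cell $[t_l,t_{l+1}]$ containing $c$; if $c>a$, choose the last cell. For $j\le l$, the number $\ln\abs{c-t_j}$ is at most the $\nu$-mean of $\ln\abs{c-t}$ over the cell to the left of $t_j$. For $j>l$, the same holds with the cell to the right. Summing, and applying Jensen's inequality to the omitted cell, gives
\[
\ln\abs{p(c)}\le U(c)-\int_{t_l}^{t_{l+1}}\ln\abs{c-t}\,d\nu\le U(c)+4\ln\int\abs{c-t}^{-1/4}d\nu .
\]
H\"older's inequality with exponents $3$ and $3/2$ gives $\int\abs{c-t}^{-1/4}d\nu_v\le Cv^{-1/4}$. The last integral is therefore at most $C\sigma^2$, and $\ln\abs{p(c)}\le U(c)+C\ln\sigma$. At $c=1$, compare each $t_j$ with the cell to its right. This gives $\ln p(1)\ge U(1)-\ln2$.

By symmetry, $p$ has the parity of $K-1$. So $e^{-\mathrm j(K-1)\om/2}p(\cos(\om/2))$ is the response of a real filter with $K$ taps. A suitable multiple $G$ of it satisfies
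\[
\ln\abs{2G(\om)}\le V_a(\cos(\om/2))-\half\pi^2\sigma^2,\qquad
\ln G(0)\ge V_a(1)-\half\pi^2\sigma^2-C\ln\sigma .
\]
The claim follows from $V_a\le V_1$, \eqref{eq:V1}, and \eqref{eq:Va}. \qed

\subsection{Proof of Lemma \ref{lem:null}}

\emph{An approximate inverse.} The Fourier cosine coefficients of $\om^2$ are $4(-1)^k/k^2$ for $k\ge1$. Truncate the series of $\sigma^2\om^2+1$ at degree $\lceil4\sigma^2\rceil$. This gives a cosine polynomial $Y$ with $0\le Y-\sigma^2\om^2\le2$. Put $Q=\sum_{l\le n}Y^l/l!$, where $n=\lceil2\max Y\rceil$. Markov's inequality for the Poisson distribution gives $\half e^Y\le Q\le e^Y$. So $Q$ has degree at most $C\sigma^4$ and is within constant factors of $e^{\sigma^2\om^2}$. We also write $Q$ for its Toeplitz matrix. Set $L=K+\deg Q$.

\emph{Intervals.} Suppose $T$ is an interval. Let $g$ be supported on $T$ with $Q_T\,g=e_0$, and put $\xi=Qg$. Then $\xi$ is supported on $J$ and agrees with $e_0$ on $T$. Also,
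\[
g_0=g\tr Qg=\frac1{2\pi}\int Q\abs G^2>0,\qquad
\xi\tr R\,\xi\le C\sigma\int Q^2\abs G^2e^{-\sigma^2\om^2}\le C\sigma g_0 .
\]
It remains to bound $g_0$. Write $\abs{G(\om)}^2=p(\cos\om)$, where $\deg p<K$. Expansion in Legendre polynomials gives $\max_X\abs p\le K^2\abs X^{-1}\int_X\abs p$ for every interval $X$. Let $X$ be the image under the cosine of a subinterval of $[0,\pi]$ of length $\sigma^{-2}$. Then $\abs X\ge\sigma^{-4}/4$. On such a subinterval, $e^{\sigma^2\om^2}$ varies by a factor of at most $e^{2\pi}$. It follows that $\abs{G(\om)}^2\le\sigma^Cg_0\,e^{-\sigma^2\om^2}$ for all $\om$. By Lemma~\ref{lem:poly}(a),
\[
g_0^2\le\max_\om\abs{G(\om)}^2\le\sigma^Cg_0E_K .
\]
Hence $g_0\le\sigma^CE_K$, which proves the lemma for intervals.

\emph{Intervals are the worst case.} Let $r(t)=e^{-t^2/4\sigma^2}$. For a finite set $Z\subset\RR\setminus\{0\}$, define
\[
\mathcal E(Z)=\min_{\xi:\ \xi_0=1}\ \sum_{s,t\in Z\cup\{0\}}\xi_s\xi_t\,r(s-t).
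\]
The kernel is strictly positive definite, so the minimizer is unique and depends smoothly on the nodes. Put $f(t)=\sum_s\xi_sr(t-s)$. The normal equations give $f=0$ on $Z$ and $f(0)=\mathcal E(Z)>0$. Now
\[
e^{t^2/4\sigma^2}f(t)=\sum_s\xi_s\,r(s)\,e^{st/2\sigma^2}.
\]
By Descartes' rule for exponential sums \cite[Part~V]{PS}, the number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients, ordered by $s$. There are $\abs Z+1$ coefficients and at least $\abs Z$ zeros. So the $\xi_s$ alternate strictly in sign, and the points of $Z$ are the only zeros of $f$, all simple.

At the $l$-th positive node $s$, both $\xi_s$ and $f'(s)$ therefore have the sign $(-1)^l$. Differentiating the minimum gives
\[
\partial\mathcal E/\partial s=2\xi_sf'(s)>0 .
\]
The negative nodes are symmetric. Thus $\mathcal E$ increases when a node moves away from zero without crossing another node.

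Let $T$ have $a$ negative and $b$ positive elements, and put $T'=\{-a,\dots,b\}$. The nodes of $J\setminus T$ can be moved outward, the outermost first, onto those of $J\setminus T'$. Hence $\mathcal E(J\setminus T)\le\mathcal E(J\setminus T')\le\sigma^CE_K$. \qed

\end{document}
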